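# Sharp Learning-Rate Limits for Online Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Normalization estimates the statistics of every layer while the weights are moving. We ask how fast the weights may then move, and which way of averaging lets them move fastest. We answer for local stability of the mean dynamics at a zero-loss minimum, in the worst case over networks with $L$ normalization layers and unit sharpness. Suppose each estimate must be as accurate as an average of $N$ samples. Up to factors polynomial in $L$, the best learning rate for the published algorithm is $2^{-L/2}/N$. Giving each layer its own decay factors raises it to $e^{-\pi\sqrt{L/2}}/N$. Over all linear averaging kernels of bounded mass, the optimum is

$$\frac1N\exp\!\big(-(c_*+o(1))L^{1/3}\big),\qquad c_*=(3\pi^2/4)^{2/3}.$$

We construct a normalizer that attains this rate. The matching obstructions are ReLU networks of width 18.

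## 1 Introduction

A normalized network learns two things at once: its weights and the statistics of its activations. Batch Normalization [2] keeps these tasks apart by holding the weights fixed while it measures a batch. Chiley et al. [1] asked whether this freezing is needed, and introduced Online Normalization to do without it. Their method uses exponential averages in the forward pass and a control process in the backward pass.

Their analysis treats one normalizer whose inputs are assumed bounded. In training, those inputs depend on the weights, which depend on what the normalizers did earlier. A network with $L$ normalization layers places $2L$ stages of estimation inside one feedback loop.

We study what this loop costs. Ideal gradient descent that spends $N$ samples per update is stable up to a per-sample learning rate of $2/N$ at unit sharpness, whatever the depth. *How much of this rate can a normalizer keep if it never freezes the network?*

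The answer depends on how it averages. With decay factors shared by all layers, the loss is exponential in $L$. With the best decay factors for each layer, it is exponential in $\sqrt L$. With the best averaging kernel, it is exponential in $L^{1/3}$. We determine the constant in all three exponents. The last bound covers sliding windows, extrapolating filters with negative weights, and backward filters designed to cancel the forward lag.

These are worst-case results about local stability, and we do not analyze sampling noise. The impossibility results need no noise: they hold for the algorithm itself on a dataset of one image. We also give a condition on the layers under which the published algorithm loses nothing with depth. All proofs are in the appendix.

## 2 Related work

Ioffe and Szegedy [2] observed that training can diverge when the gradient ignores the normalization statistics. Streaming Normalization [3], Online Normalization [1], Moving Average Batch Normalization [4] and PowerNorm [5] respond by averaging in the backward pass as well. The guarantees in [1, 4, 5] concern a normalizer with given input streams. Yan et al. [4] report that direct substitution of moving averages can make training collapse. We know of no earlier depth-dependent stability threshold for these methods, or lower bound over averaging kernels.

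Closed loops have been analyzed in two neighboring settings: compositional optimization and delayed training.

Compositional optimization tracks nested expectations, and Lian and Liu [6] connected it to normalization. Multi-level moving-average methods have global, stochastic guarantees whose step sizes can be exponentially small in the number of levels [7, 8]. Those conditions are sufficient only. Ours are local and deterministic, but they are two-sided and optimized over the kernel. Variants that correct their estimates using derivatives lie outside our class.

In delayed and pipelined training, the stable learning rate is inversely proportional to the delay [9, 10]. Holanda and Cunha [10] also stress that a causal backward pass differs from the exact adjoint. Treating each running average as a delay would suggest a cost linear in $L$. The true worst-case cost is superpolynomial.

Several of our tools are classical. The integral identity in Appendix D is a form of Bode's relations [11], which have been used to prove amplification in strings of vehicles [12]. The first example in Section 5 is Mermin's polynomial [13]. The square-root spacing of rates in Appendix C is the tapered clustering known in rational approximation, where the trapezoidal rule in a logarithmic variable is also standard [14].

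## 3 Principles of closed-loop normalization

### 3.1 Networks and sharpness

We consider feed-forward networks with $L$ normalization layers. Skip connections are allowed, and all other operations act on one sample at a time. The dataset is finite and the loss is half the mean squared error. As in [1], $\mu(\cdot)$ is the mean of a feature and $x'$ is the loss gradient at $x$.

**Assumption 1.** At the weights $\theta^*$, the ideally normalized network has zero loss. Every normalized feature has positive variance, and every operation is twice continuously differentiable near the values it receives.

Let $y$ be a normalized feature at $\theta^*$, viewed as a vector over the dataset. The orthogonal projection onto the span of $\vec1$ and $y$ is

$$Pv=\mu(v)\vec 1+\mu(yv)\,y .$$

Ideal normalization has Jacobian $(I-P)/\sigma$ [1]. A normalizer with fixed statistics has Jacobian $I/\sigma$.

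For $\xi\in\mathbb C^L$, let $G(\xi)$ be the Jacobian of the network output with respect to the weights when layer $\ell$ is assigned the Jacobian $(I-\xi_\ell P)/\sigma$. A path through the network meets each layer at most once. Hence $G$ is affine in each $\xi_\ell$, with real coefficients. We define the *sharpness* as

$$\Lambda=\max_{\xi\in\{0,1\}^L}\|G(\xi)\|^2 .$$

This is the largest Hessian eigenvalue that can be obtained by putting each normalizer in either training or inference mode. If $\Lambda\le1$, gradient descent is stable for all step sizes below 2 in every one of these $2^L$ modes.

### 3.2 Averaging kernels

A *kernel* is a real sequence $(a_k)_{k\ge1}$. It acts on a stream by $[a*v]_t=\sum_{k\ge1}a_kv_{t-k}$. An *online normalizer* assigns a forward kernel $a$ and a backward kernel $b$ to each layer, and computes

$$y_t=\frac{x_t-m_t}{\sigma_t},\qquad m_t=[a*\mu(x)]_t,\qquad \sigma_t^2=[a*\mu(x^2)]_t-m_t^2, \tag{1}$$

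$$x'_t=\frac{y'_t-[b*\mu(y')]_t-y_t\,[b*\mu(yy')]_t}{\sigma_t}. \tag{2}$$

The weights take a gradient step of size $\eta$ after every sample.

**Assumption 2.** Each kernel is the impulse response of a stable finite-dimensional linear filter, and

$$\sum a_k=1,\qquad \sum a_k^2\le \frac1N,\qquad \sum|a_k|\le A .$$

Here $N\ge1$, and $A\ge1$ is a fixed constant. The second condition says that the kernel reduces the variance of independent samples as much as a batch of size $N$. Nonnegative kernels have $A=1$.

The *exponential kernel* of rate $\epsilon\in(0,1]$ is $a_k=\epsilon(1-\epsilon)^{k-1}$. For it, Assumption 2 forces $\epsilon\le2/N$. Conversely, any convex combination of exponential kernels with rates at most $1/N$ satisfies the assumption.

Online Normalization corresponds to the rates $\epsilon_{\rm f}=1-\alpha_{\rm f}$ and $\epsilon_{\rm b}=1-\alpha_{\rm b}$. Its forward pass is exactly (1). Its backward control process has the same linearization as (2) (Appendix A).

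### 3.3 The feedback loop

The *mean dynamics* replaces each update by its expectation over the incoming sample. For a dataset of one image, this is the algorithm itself. The weights $\theta^*$, with exact statistics and zero gradients, form a fixed point. We call it *stable* if every solution of the linearized mean dynamics converges.

A learning rate is *safe* for a given normalizer if the fixed point is stable for every network of depth $L$ with $\Lambda\le1$. For general sharpness, replace $\eta$ by $\eta\Lambda$.

Consider perturbations proportional to $(1+s)^t$. The kernels of layer $\ell$ multiply them by

$$F_\ell(s)=\sum_k a_k(1+s)^{-k},\qquad B_\ell(s)=\sum_k b_k(1+s)^{-k}.$$

An exponential kernel gives $\epsilon/(s+\epsilon)$. Write $F,B\in\mathbb C^L$ for the vectors of these values. The nonconstant perturbations that fail to decay have $s$ in

$$\Omega=\{s\neq0:\ |1+s|\ge1\}.$$

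Such a mode exists exactly when the matrix

$$T(s)=sI+\eta\,G(B)^{\mathsf T}G(F) \tag{3}$$

is singular. The transpose carries no complex conjugate. An exact adjoint would have $B=\bar F$ and would make the product positive semidefinite. A causal backward pass adds its lag to the forward lag.

### 3.4 Gain and mismatch

Put $\gamma(z)=|z|+|1-z|$. This equals 1 on $[0,1]$ and exceeds 1 elsewhere. Define the *gain* and the *mismatch* by

$$\Gamma(s)=\prod_{\ell=1}^L\gamma(F_\ell)\gamma(B_\ell),\qquad \Delta(s)=\max_\ell\frac{|F_\ell-\bar B_\ell|}{\gamma(F_\ell)\gamma(B_\ell)} .$$

These depend on the kernels alone. Appendix B shows that every safe rate satisfies

$$\eta\,\Gamma(s)\,\Delta(s)^2\le4|s|\qquad\text{for all }s\in\Omega. \tag{4}$$

It also proves a near converse. Suppose all kernels are convex combinations of exponential kernels with rates at least $\epsilon_0$, and let $K\ge1$. Then

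$$\Gamma(s)\le K\max(1,|s|/\epsilon_0)\ \text{ on }\Omega\quad\Longrightarrow\quad \eta=\frac{\epsilon_0}{6LK}\ \text{ is safe, as is every smaller rate.} \tag{5}$$

## 4 Optimal online normalization

The following heuristic explains the design. Take the same kernel everywhere and write $1-F(i\omega)=\sin^2(\phi/2)$. Then $\gamma(F)=\cosh\operatorname{Im}\phi$, so $\log\Gamma\approx L(\operatorname{Im}\phi)^2$. Stability allows $\log\Gamma$ to be about $u=\log(\omega/\eta)$. For slowly varying $\phi$, causality gives $\operatorname{Im}\phi\approx\frac\pi2\,d\phi/du$. Therefore

$$d\phi/du\lesssim\tfrac2\pi\sqrt{u/L}.$$

The angle must travel from $0$ to $\pi$ before $\omega$ reaches $1/N$. At this speed it needs a range $c_*L^{1/3}$ of $u$, where $c_*=(3\pi^2/4)^{2/3}\approx3.80$.

To define the normalizer, fix $d>c_*$ and $\tau\in(0,1]$. Choose a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,0]$, equals $\pi$ on $[1,\infty)$, and satisfies

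$$\Phi'(x)\le\tfrac2\pi d^{3/2}\sqrt{x}\qquad(x\ge0). \tag{6}$$

This is possible because the right side has integral greater than $\pi$ over $[0,1]$. Set

$$R=\sin^2(\Phi/2),\qquad D=dL^{1/3},\qquad h=D^{-\tau},\qquad \epsilon_0=\frac{e^{-D}}{2NL^2}.$$

In every layer and in both passes, use the convex combination of exponential kernels with

$$\text{rates }\ \epsilon_0e^{jh}\quad\text{and weights proportional to }\ R'(jh/D),\qquad j=0,\dots,\lfloor D/h\rfloor . \tag{7}$$

**Formal Properties.** Define the *cost* of a family of normalizers as the infimum of $\log\frac1{N\eta}$ over its members satisfying Assumption 2 and their safe rates $\eta$. Table 1 is our main result. The estimates hold as $L\to\infty$, uniformly in $N$. Kernel (7) has cost at most $(d+o(1))L^{1/3}$, so it approaches the optimum as $d\downarrow c_*$.

*Table 1: The cost of never freezing the network.*

| Family | Cost | Proof |
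|---|---|---|
| Decay factors $\alpha_{\rm f},\alpha_{\rm b}$ shared by all layers [1] | $\frac{\log 2}{2}L+O(\log L)$ | Property 1 |
| Separate decay factors in each layer | $\pi\sqrt{L/2}+O(\log L)$ | Property 2 |
| Arbitrary kernels in each layer and pass | $(c_*+o(1))L^{1/3}$ | Property 3 |

The lower bounds on cost also hold with heavy-ball momentum whose horizon is at most $N$ steps (Appendix B).

**Memory Requirements.** Kernel (7) stores $O(L^{(1+\tau)/3})$ scalars per feature and no past activations.

Limited memory does not itself force the costs in Table 1. Take sliding windows of length $N$ and hold the weights for $2LN+1$ steps. In the mean dynamics the $2L$ estimators become exact one after another, so the last gradient is exact. Applying only that gradient is stable at any per-sample rate below $2/(2LN+1)$. This schedule has cost $O(\log L)$.

## 5 Examples

*A resonant network.* Let $\epsilon_{\rm f}=\epsilon_{\rm b}=\epsilon$. By Claim 4 there is a network with one trained weight and

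$$G(\xi)=\tfrac12\prod_\ell(1-\xi_\ell+i\xi_\ell)+\tfrac12\prod_\ell(1-\xi_\ell-i\xi_\ell).$$

Its values on $\{0,1\}^L$ are $0$ and $\pm1$, so $\Lambda=1$. At $s=i\epsilon$, every $F_\ell$ and $B_\ell$ equals $(1-i)/2$, and $G=(1+i)^L/2$. If $L\equiv3\pmod4$ and $\eta=4\epsilon\,2^{-L}$, then $T(i\epsilon)=0$. Training has an oscillating mode with multiplier $1+i\epsilon$, which lies outside the unit circle.

*The published decay factors.* The ImageNet experiment of [1] uses $\alpha_{\rm f}=0.999$ and $\alpha_{\rm b}=0.99$. With these values and $L=50$, no rate above $2\times10^{-9}$ is safe (Claim 6). For chains that satisfy the layerwise norm bound of Appendix E, the rate $1.6\times10^{-4}$ is stable. Sharpness alone cannot tell these two situations apart.

*Size of the improvement.* At $L=50$, the leading terms in Table 1 are about $17$, $16$ and $14$, and the lower-order terms matter. At $L=1000$ they are about $347$, $70$ and $38$.

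## 6 Conclusion

A network can be normalized without being frozen, but in the worst case its learning rate must then fall faster than any power of the depth. The reason is that a running average is not a mixture of training mode and inference mode. At intermediate frequencies it leaves the segment between them, and depth multiplies the excursion.

Causality requires some excursion, while the kernel controls how it is spread over frequencies. A shared decay factor concentrates it at one frequency. The optimal kernel spreads it over a logarithmic range of length $c_*L^{1/3}$.

We have not determined how close trained networks come to the worst case, or how sampling noise changes the achievable rates.

## Appendix A: Linearization

**Claim 1.** *Let $J$ be the matrix of the linearized mean dynamics. For $s\in\Omega$, the number $1+s$ is an eigenvalue of $J$ if and only if $T(s)$ is singular. If $T$ is invertible on $\Omega$ and $\|T(s)^{-1}\|=O(1/s)$ as $s\downarrow0$, the fixed point is stable. Both statements also hold for the control process of [1].*

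*Proof.* Differentiating (1) gives $\delta m=a*\mu(\delta x)$ and $\delta\sigma=a*\mu(y\,\delta x)$. All gradients vanish at the fixed point, so to first order the backward pass uses the activations and Jacobians at $\theta^*$. Thus

$$\delta y=(\delta x-a*P\delta x)/\sigma,\qquad x'=(y'-b*Py')/\sigma. \tag{8}$$

The control process of [1], with its two accumulators multiplied by $\epsilon_{\rm b}$, is

$$\tilde x'_t=y'_t-c_{t-1}y_t,\qquad c_t=c_{t-1}+\epsilon_{\rm b}\,\mu(\tilde x'_ty_t),$$

$$x'_t=\tilde x'_t/\sigma_t-e_{t-1},\qquad e_t=e_{t-1}+\epsilon_{\rm b}\,\mu(x'_t).$$

Since $\mu(y)=0$ and $\mu(y^2)=1$, its linearization is

$$c_t=\alpha_{\rm b}c_{t-1}+\epsilon_{\rm b}\,\mu(yy'_t),\qquad e_t=\alpha_{\rm b}e_{t-1}+\epsilon_{\rm b}\,\mu(y'_t)/\sigma .$$

This is (8) with an exponential kernel.

Order the filter states as the forward and backward passes visit them. Their block $J_0$ of $J$ is block triangular with stable diagonal blocks. So $(1+s)I-J_0$ is invertible on $\Omega\cup\{0\}$. Eliminating these states turns (8) into multiplication by $(I-F_\ell P)/\sigma$ and $(I-B_\ell P)/\sigma$. Since $P$ is self-adjoint, the resulting Schur complement in $(1+s)I-J$ is $T(s)$. This proves the first statement.

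Under the second hypothesis, every eigenvalue other than 1 lies in the open unit disc. Block inversion gives $\|((1+s)I-J)^{-1}\|=O(1/s)$. So the eigenvalue 1, if present, is semisimple, and $J^t$ converges. ∎

## Appendix B: Stability conditions

We start with a sufficient condition for a single network. Note that $2\operatorname{Re}s\ge-|s|^2$ on $\Omega$.

**Claim 2.** *Let $0<s_0\le1$. The fixed point is stable if, for all $s\in\Omega$,*

$$\eta\|G(F)\|\,\|G(B)\|<|s|\ \text{ when }|s|>s_0,\qquad \eta\|G(F)-G(\bar B)\|^2<|s|\ \text{ when }|s|\le s_0 .$$

*Proof.* For a unit vector $v$, put $p=G(F)v$ and $q=G(\bar B)v$. Then $v^*T(s)v=s+\eta q^*p$. If $T(s)v=0$, the first hypothesis forces $|s|\le s_0$. The second then gives

$$\frac{|s|}2\le|s|+\operatorname{Re}s=\eta\big(|q^*p|-\operatorname{Re}q^*p\big)\le\frac\eta2\|p-q\|^2<\frac{|s|}2,$$

a contradiction. For real $s\in(0,s_0]$, we have $\operatorname{Re}v^*T(s)v\ge s-\frac\eta4\|p-q\|^2\ge\frac34s$. So $\|T(s)^{-1}\|\le4/(3s)$, and Claim 1 applies. ∎

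For an exponential kernel and $s\in\Omega$,

$$|s+\epsilon|^2\ge(1-\epsilon)|s|^2+\epsilon^2,\qquad\text{hence}\qquad\Big|1-\frac\epsilon{s+\epsilon}\Big|\le\frac{|s|}\epsilon. \tag{9}$$

**Claim 3.** *Implication (5) holds.*

*Proof.* Since $G$ is affine in each variable, $G(\xi)$ is a combination of its values on $\{0,1\}^L$ with coefficient vector $\bigotimes_\ell(1-\xi_\ell,\xi_\ell)$. Write each factor as $(0,1)+(1-\xi_\ell)(1,-1)$. Taking $\ell^1$ norms of coefficients shows that, when $\Lambda\le1$,

$$\|G(\xi)\|\le\prod_\ell\gamma(\xi_\ell),\qquad \|G(\xi)-G(\mathbf 1)\|\le\prod_\ell(1+2|1-\xi_\ell|)-1 .$$

Let $s_0=\epsilon_0/(5L)$, so that $\eta K<s_0$. For $|s|>s_0$,

$$\eta\|G(F)\|\,\|G(B)\|\le\eta\Gamma(s)<s_0\max(1,|s|/\epsilon_0)\le|s|.$$

For $|s|\le s_0$, (9) shows that $G(F)$ and $G(\bar B)$ are each within $e^{0.4|s|/s_0}-1\le|s|/(2s_0)$ of $G(\mathbf 1)$. So $\eta\|G(F)-G(\bar B)\|^2\le\eta|s|^2/s_0^2<|s|$. Apply Claim 2. ∎

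For the necessary condition we need a supply of networks.

**Claim 4.** *Let $M_\ell^0,M_\ell^1$ be real $n\times n$ matrices, and put $M_\ell(z)=(1-z)M^0_\ell+zM^1_\ell$. Let $V$ and $E$ be real matrices of compatible sizes. There is a ReLU network of width $4n+2$, with one training image of three pixels, that satisfies Assumption 1 and has*

$$G(\xi)=V M_L(\xi_L)\cdots M_1(\xi_1)E$$

*up to an isometric embedding of the output. This holds with or without the layer scaling of [1].*

*Proof.* Each block is a $1\times1$ convolution with bias, a normalizer, a further bias and a ReLU. At $\theta^*$, every feature entering a normalizer will equal one of the normalized vectors

$$p=\tfrac1{\sqrt2}(2,-1,-1),\qquad q=\sqrt{\tfrac32}\,(1,-1,0).$$

Two *reference* features equal $p$ and $q$ and do not depend on $\theta$. They receive the bias $2$, so the ReLU passes them intact and the next convolution can copy them.

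The other features carry the *signal*. They receive the bias $-\frac12$, so the ReLU passes only their first pixel. No ReLU input is zero. Their outputs at $\theta^*$ are multiples of $(1,0,0)=(\vec1+\sqrt2\,p)/3$, which the next convolution can subtract using the reference features. Thus each new signal feature can be made equal to $p$ or $q$ plus any linear function of the previous signal perturbations, supported on the first pixel.

The first diagonal entry of $P$ is $(1+y_1^2)/3$. This is $1$ for $p$ and $\frac56$ for $q$. A perturbation of the first pixel is therefore multiplied by $1-\xi_\ell$ or by $1-\frac56\xi_\ell$. Given a signal $v\in\mathbb R^n$, send $(M_\ell^0-6M_\ell^1)v$ through $n$ features of type $p$, and $6M_\ell^1v$ through $n$ features of type $q$. The outputs sum to

$$(1-\xi_\ell)(M_\ell^0-6M_\ell^1)v+(1-\tfrac56\xi_\ell)\,6M_\ell^1v=M_\ell(\xi_\ell)v .$$

The input channels are $p$, $q$ and $(1,0,0)$. The trained weights $\theta$ multiply the third channel, with $\theta^*=0$, and the first signal is $E\theta$. The output is $\sqrt3\,V$ times the last signal, where $\sqrt3$ compensates for the mean over pixels. The target is the output at $\theta^*$.

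Layer scaling divides all features by their common root mean square. Add a twin of each signal feature, with the same value at $\theta^*$ and the opposite perturbation. The root mean square then has zero derivative, and its constant value is absorbed by the next convolution. ∎

**Claim 5.** *If (4) fails at some $s\in\Omega$, then $1+s$ is an eigenvalue for a network of width 18 with $\Lambda\le1$. Hence every safe rate satisfies (4).*

*Proof.* Put $f=F(s)$ and $k=\overline{B(s)}$, and let layer $j$ attain $\Delta(s)$. For $z\in\mathbb C$, choose $c_0,c_1$ of modulus one so that the function $e_z(x)=c_0(1-x)+c_1x$ satisfies $e_z(z)=\gamma(z)$. Define

$$g_1(\xi)=\frac{\xi_j-k_j}{\gamma(k_j)}\prod_{\ell\ne j}e_{f_\ell}(\xi_\ell),\qquad g_2(\xi)=\frac{\xi_j-f_j}{\gamma(f_j)}\prod_{\ell\ne j}e_{k_\ell}(\xi_\ell).$$

Both have modulus at most 1 on $\{0,1\}^L$. Moreover,

$$g_1(k)=g_2(f)=0,\qquad |g_1(f)\,g_2(k)|=\Gamma\Delta^2 .$$

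Let $g=(cg_1+g_2)/2$ with $|c|\le1$. Then $g(f)\overline{g(k)}=c\,g_1(f)\overline{g_2(k)}/4$. As $c$ varies, this covers the disc of radius $\Gamma\Delta^2/4$. Since (4) fails, we can make it equal to $-s/\eta$.

Write $g=g_{\rm r}+ig_{\rm i}$, where $g_{\rm r}$ and $g_{\rm i}$ have real coefficients. Represent complex coefficients by real $2\times2$ matrices, and run the two products in parallel. Claim 4 with $n=4$ realizes

$$G=\begin{pmatrix}g_{\rm r}&-g_{\rm i}\\ g_{\rm i}&g_{\rm r}\end{pmatrix}.$$

On $\{0,1\}^L$ we have $\|G\|=|g|\le1$. The vector $v=(1,-i)^{\mathsf T}$ satisfies $G(F)v=g(f)v$ and $G(B)^{\mathsf T}v=\overline{g(k)}\,v$. So $T(s)v=0$. ∎

We will use (4) only at $s=i\omega$ with $0<\omega\le2L^2/N$. This has three consequences.

First, $|1+i\omega|>1$, so the fixed point of the nonlinear algorithm is unstable too.

Second, the convolutions that feed the normalizers may also be trained. Multiplying them by a large constant preserves the network function and makes their columns in $G$ arbitrarily small. A slight rescaling of the output restores $\Lambda\le1$, and the unstable root of $\det T$ persists by Hurwitz's theorem.

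Third, consider momentum $\nu\leftarrow\beta\nu+(1-\beta)\nabla$, $\theta\leftarrow\theta-\eta\nu$. It multiplies $\eta$ in (3) by $(1-\beta)(1+s)/(s+1-\beta)$. If $1-\beta\ge1/N$, this factor has modulus at least $1/(1+2L^2)$ at the points we use. Its phase is absorbed by $c$. The lower bounds on cost therefore change by only $O(\log L)$.

## Appendix C: Exponential kernels

Define $\lambda(u)=\frac12\log(1+\operatorname{sech}u)$. This function is even and decreasing in $|u|$, with

$$\lambda(0)=\tfrac12\log2,\qquad \lambda(u)\le\tfrac12\operatorname{sech}u\le e^{-|u|},$$

$$\int_{\mathbb R}\lambda=2\int_0^1\Big(\log(1+t)-\tfrac12\log(1+t^2)\Big)\frac{dt}t=2\Big(\frac{\pi^2}{12}-\frac{\pi^2}{48}\Big)=\frac{\pi^2}8 .$$

Let $\epsilon_1,\dots,\epsilon_{2L}$ be the forward and backward rates, and put $u_j=\log(|s|/\epsilon_j)$. At $s=i\omega$ with $\omega>0$, the value $f_j=\epsilon_j/(s+\epsilon_j)$ has $\log\gamma(f_j)=\lambda(u_j)$ and $\operatorname{Im}f_j=-\frac12\operatorname{sech}u_j$. These imaginary parts share a sign, and $\gamma(f_j)\le\sqrt2$. So

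$$\log\Gamma(i\omega)=\sum_j\lambda(u_j),\qquad \Delta(i\omega)\ge\tfrac12\max_\ell\big(|\operatorname{Im}F_\ell|+|\operatorname{Im}B_\ell|\big). \tag{10}$$

On all of $\Omega$, (9) gives $\log\gamma(f_j)\le\lambda(u_j)-\frac12\log(1-\epsilon_j)$. If every rate is at most $1/(2L)$, it follows that

$$\log\Gamma(s)\le\log2+\sum_j\lambda(u_j). \tag{11}$$

**Claim 6.** *With shared rates, every safe $\eta$ is at most $64\min(\epsilon_{\rm f},\epsilon_{\rm b})\,2^{-L/2}$. For suitable shared rates, $\eta=2^{-L/2}/(24eNL^4)$ is safe.*

*Proof.* At $\omega=\min(\epsilon_{\rm f},\epsilon_{\rm b})$, (10) gives $\Gamma\ge2^{L/2}$ and $\Delta\ge\frac14$. Apply (4).

For the converse, take $\epsilon_{\rm b}=1/(2NL)$ and $\epsilon_{\rm f}=\epsilon_{\rm b}/L^2$. For every $s$, one of the two values of $|u_j|$ is at least $\log L$. So (11) gives $\Gamma\le2e\,2^{L/2}$. Apply (5). ∎

Since Assumption 2 bounds each rate by $2/N$, this proves the following.

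**Property 1.** *The cost of shared decay factors is $\frac{\log2}2L+O(\log L)$.*

**Claim 7.** *With arbitrary exponential kernels, every safe rate satisfies $\log\frac1{N\eta}\ge\pi\sqrt{L/2}-O(\log L)$.*

*Proof.* Let $S(\omega)=\log\Gamma(i\omega)$ and $\omega_1=\eta/(16L^2)$. Since $\lambda(u_j)\le|\operatorname{Im}f_j|$, (10) gives $S\le2L\Delta$. Then (4) gives $S^2e^S\le\omega/\omega_1$. Consequently

$$S\le\sqrt{\omega/\omega_1}\quad(\omega\le\omega_1),\qquad S\le1+\log(\omega/\omega_1)\quad(\omega\ge\omega_1).$$

Use these bounds for $\omega\le L/N$. For larger $\omega$, use $S\le\sum_j\epsilon_j/\omega\le4L/(N\omega)$. With $U=\log^+\frac{16L^3}{N\eta}$, we obtain

$$2L\cdot\frac{\pi^2}8=\int_0^\infty S\,\frac{d\omega}\omega\le2+U+\frac{U^2}2+4 .$$

So $U\ge\pi\sqrt{L/2}-O(1)$. ∎

**Claim 8.** *Give both passes of layer $\ell$ the rate $\epsilon_0e^{\pi\sqrt{\ell/2}}$, where $\epsilon_0=e^{-\pi\sqrt{L/2}}/(2NL)$. Then $\eta=c\,\epsilon_0/L$ is safe for an absolute constant $c>0$.*

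*Proof.* Let $u=\log(|s|/\epsilon_0)$. A nonnegative unimodal function has sum over the positive integers at most its maximum plus its integral. So (11) gives

$$\log\Gamma\le O(1)+2\int_0^\infty\lambda\big(u-\pi\sqrt{t/2}\big)\,dt=O(1)+\frac8{\pi^2}\int_0^\infty\lambda(u-v)\,v\,dv .$$

Since $v\le u_++|u-v|$, this is at most $u_++O(1)$. Apply (5). ∎

Together, the last two claims give the second row of Table 1.

**Property 2.** *The cost of separate decay factors in each layer is $\pi\sqrt{L/2}+O(\log L)$.*

## Appendix D: General kernels

### D.1 Lower bound

Call a real polynomial $q$ *admissible* if $q(0)=0$ and $|q'(x)|\sqrt{x(1-x)}\le1$ on $[0,1]$. There are admissible polynomials with $q(1)$ arbitrarily close to $\pi$. Indeed, take for $q'$ a partial sum of the nonnegative series

$$\frac1{\sqrt{x(1-x)}}=2\sum_{k\ge0}\binom{2k}k4^{-k}(2x-1)^{2k},$$

whose integral over $[0,1]$ is $\pi$. In this subsection, constants $C$ depend only on $q$ and $A$.

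**Claim 9.** *If $q$ is admissible and $|z|\le A$, then $|\operatorname{Im}q(z)|\le\sqrt{2\log\gamma(z)}+C\log\gamma(z)$.*

*Proof.* Write $z=\sin^2((\phi+it)/2)$ with $\phi,t$ real. Then $\gamma(z)=\cosh t$, so $|t|$ is bounded in terms of $A$. The trigonometric polynomial $Q(\phi)=q(\sin^2(\phi/2))$ is real on the real line and has $|Q'|\le1$ there. Taylor's theorem gives $|\operatorname{Im}Q(\phi+it)|\le|t|+Ct^2$. On a bounded range of $t$, we have $|t|\le\sqrt{2\log\cosh t}+Ct^2$ and $t^2\le C\log\cosh t$. ∎

**Claim 10.** *Let $\eta$ be safe for kernels satisfying Assumption 2, and put $U=\log^+\frac{4L^4}{N\eta}$. For every admissible $q$,*

$$q(1)\le\frac4{3\pi}\,\frac{U^{3/2}}{\sqrt L}+C\Big(\frac{U^2}L+\frac1{\sqrt L}\Big).$$

*Proof.* Define

$$H(s)=\frac1{2L}\sum_\ell\big(q(F_\ell(s))+q(B_\ell(s))\big).$$

This is a real rational function. It is bounded on $\operatorname{Re}s\ge0$, where $|F_\ell|,|B_\ell|\le A$. The Poisson formula for the bounded analytic function $(H(s)-H(0))/s$ gives, for $r>0$,

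$$H(0)-H(r)=-\frac2\pi\int_0^\infty\operatorname{Im}H(i\omega)\,\frac{r^2}{r^2+\omega^2}\,\frac{d\omega}\omega . \tag{12}$$

Take $r=L/N$. We have $H(0)=q(1)$. By Cauchy–Schwarz,

$$|F_\ell(r)|^2\le\frac1N\sum_{k\ge1}(1+r)^{-2k}\le\frac1{2Nr}=\frac1{2L},$$

and likewise for $B_\ell$. So $|H(r)|\le C/\sqrt L$.

We bound the integrand in two ways. First, $\operatorname{Im}(q(F_\ell)+q(B_\ell))=\operatorname{Im}(q(F_\ell)-q(\bar B_\ell))$, so

$$|\operatorname{Im}H|\le C\Delta. \tag{13}$$

Second, with $S=\log\Gamma$, Claim 9 and Cauchy–Schwarz give

$$|\operatorname{Im}H|\le\sqrt{S/L}+CS/L. \tag{14}$$

Put $\omega_1=\eta/(4L^2)$, so that $U=\log^+(Lr/\omega_1)$. Condition (4) reads $e^S(L\Delta)^2\le\omega/\omega_1$. Split the integral in (12) into three ranges.

- For $\omega\le\min(\omega_1,Lr)$, (13) gives $|\operatorname{Im}H|\le C\sqrt{\omega/\omega_1}/L$. This range contributes at most $C/L$.
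- For $\omega=\omega_1e^u$ with $0<u\le U$, either $\Delta\le1/L$ or $S\le u$. In both cases $|\operatorname{Im}H|\le\sqrt{u/L}+C(1+u)/L$, by (13) or (14). This range contributes at most $\frac23U^{3/2}/\sqrt L+C(1+U^2)/L$.
- For $\omega>Lr$, use $|H|\le C$. This range contributes at most $C/L^2$.

Multiplying the total by $2/\pi$ proves the claim. ∎

Fix $d<c_*$. Then $\frac4{3\pi}d^{3/2}<\pi$, so some admissible $q$ has $q(1)>\frac4{3\pi}d^{3/2}$. Claim 10 excludes $U\le dL^{1/3}$ for all $L$ beyond a threshold that depends only on $d$ and $A$. Hence the cost is at least $(c_*-o(1))L^{1/3}$.

### D.2 Upper bound

Now fix $d>c_*$, $\tau$ and $\Phi$ as in Section 4. Constants may depend on these choices. Let $f(s)$ be the transfer function of kernel (7). Write

$$s=\epsilon_0e^{u+i\psi},\qquad x=u/D .$$

**Claim 11.** *Uniformly for $u\in\mathbb R$ and $|\psi|\le2\pi/3$,*

$$1-f(s)=R(x)+\frac{i\psi R'(x)}D+O\Big(\frac{|R''(x)|}{D^2}+\frac1{D^3}\Big).$$

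*Proof.* The exponential kernel of rate $\epsilon_0e^v$ contributes $(1+e^{v-u-i\psi})^{-1}$ to $1-f$. This function and each of its derivatives in $v$ are uniformly bounded.

For smooth compactly supported $\varphi$ and $m\ge2$, Poisson summation gives

$$\Big|h\sum_j\varphi(jh)-\int\varphi\Big|\le C_mh^m\|\varphi^{(m)}\|_1 .$$

Choose $m\ge3/\tau$. Apply this to $D^{-1}R'(v/D)$, whose integral is 1, and to its product with the function above. Dividing the two results yields

$$1-f(s)=\int\frac{D^{-1}R'(v/D)}{1+e^{v-u-i\psi}}\,dv+O(D^{-3}).$$

After integration by parts and a shift, the integral equals

$$\int R(x+v/D)\,\kappa(v-i\psi)\,dv,\qquad \kappa(v)=\tfrac14\operatorname{sech}^2(v/2).$$

The function $\kappa$ is an even probability density, analytic for $|\operatorname{Im}v|<\pi$. Shifting the contour gives $\int\kappa(v-i\psi)\,dv=1$ and $\int v\,\kappa(v-i\psi)\,dv=i\psi$. Also $|\kappa(v-i\psi)|\le Ce^{-|v|}$. Expand $R$ to second order at $x$ and use the boundedness of $R'''$. ∎

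**Claim 12.** *Uniformly in the same range, as $D\to\infty$,*

$$\gamma(f(s))\le1+\frac{\psi^2\Phi'(x)^2+o(1)}{2D^2}.$$

*Proof.* For $\rho>0$ we have $|z|\le\operatorname{Re}z+|z-\rho|^2/(2\rho)$. Add the same inequality for $1-z$ and $1-\rho$ to get

$$\gamma(z)\le1+\frac{|z-\rho|^2}{2\rho(1-\rho)}\qquad(0<\rho<1). \tag{15}$$

Note that $\gamma(f)=\gamma(1-f)$ and $(R')^2=(\Phi')^2R(1-R)$. Where $R\in\{0,1\}$, both $\Phi'$ and $\sin\Phi$ vanish, so $R'=R''=0$. Fix $\nu>0$.

Suppose $|R''(x)|\le\nu$. The point $z=R+i\psi R'/D$ satisfies $\gamma(z)\le1+\psi^2(\Phi')^2/(2D^2)$. This follows from (15) with $\rho=R$, and is trivial if $R\in\{0,1\}$. Since $\gamma$ is 2-Lipschitz, replacing $z$ by $1-f$ adds $O(\nu D^{-2}+D^{-3})$.

The set where $|R''|\ge\nu$ is compact, and $R(1-R)$ is bounded below on it. There $|1-f-R|^2=\psi^2(R')^2/D^2+O(D^{-3})$. So (15) gives the desired bound with error $O_\nu(D^{-3})$.

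Let $D\to\infty$ and then $\nu\to0$. ∎

**Claim 13.** *Kernel (7) has a safe rate with $\log\frac1{N\eta}=D+o(D)$.*

*Proof.* Let $s\in\Omega$. Every rate is at most $1/(2L^2)$. If $|s|\ge1/L$, then $|f|\le1/L$, so $\Gamma\le(1+2/L)^{2L}\le e^4$.

If $|s|<1/L$, then $\cos\psi\ge-|s|/2$, so $|\psi|\le\pi/2+O(1/L)$. Claim 12, inequality (6) and the identity $D^3=d^3L$ give

$$\log\Gamma\le2L(\gamma(f)-1)\le\frac L{D^2}\cdot\frac{\pi^2}4\cdot\frac{4d^3}{\pi^2}\,x_++o(D)=u_++o(D).$$

Thus (5) applies with $K=e^{o(D)}$. ∎

Letting $d\downarrow c_*$ and combining with Section D.1 gives the main result.

**Property 3.** *For every fixed $A\ge1$, the cost of arbitrary kernels is $\big((3\pi^2/4)^{2/3}+o(1)\big)L^{1/3}$, uniformly in $N$.*

## Appendix E: Chains with bounded layer norms

Consider a chain of $L+1$ blocks with separate weights and a normalizer between consecutive blocks. Let $U_\ell$ be the Jacobian of block $\ell$ with respect to its weights. Let $W_\ell$ be the Jacobian of block $\ell+1$ with respect to its input. Absorb the factors $1/\sigma$ into these matrices. Then

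$$G(\xi)v=\sum_{\ell=1}^{L+1}W_L(I-\xi_LP_L)\cdots W_\ell(I-\xi_\ell P_\ell)\,U_\ell v_\ell,$$

where the product is empty for $\ell=L+1$.

**Claim 14.** *Suppose $\prod_\ell\max(1,\|W_\ell\|)^2\,\sum_\ell\|U_\ell\|^2\le1$ and $\epsilon_{\rm f},\epsilon_{\rm b}\le1/(2L)$. Then Online Normalization is stable for every $\eta\le\min(\epsilon_{\rm f},\epsilon_{\rm b})/6$.*

*Proof.* Put $\hat G(z)=G(1-z,\dots,1-z)$ and $\epsilon_0=\min(\epsilon_{\rm f},\epsilon_{\rm b})$. Because $P_\ell$ is an orthogonal projection, $\|I-P_\ell+zP_\ell\|\le\max(1,|z|)$. So $\|\hat G(z)\|\le\max(1,|z|)^L$. The Schwarz lemma gives $\|\hat G(z)-\hat G(0)\|\le2|z|$ for $|z|\le1$.

Each pass evaluates $\hat G$ at $z=s/(s+\epsilon)$. By (9), $|z|^2\le1/(1-\epsilon)$ on $\Omega$. Hence $\|G(F)\|\,\|G(B)\|\le(1-\frac1{2L})^{-L}\le2$.

For $|s|\le2\eta$, (9) also gives $|z|\le|s|/\epsilon_0\le\frac13$. Therefore

$$\eta\|G(F)-G(\bar B)\|^2\le\frac{16\eta|s|^2}{\epsilon_0^2}\le\frac{32\eta^2}{\epsilon_0^2}\,|s|<|s| .$$

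Apply Claim 2 with $s_0=2\eta$. ∎
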